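\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{The Maximal Characteristic Height of\\ Bohemian Upper Hessenberg Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study upper Hessenberg Toeplitz matrices of order $n\ge3$ with subdiagonal $1$, whose upper triangular entries come from a finite set of integers with least element $a$ and greatest element $b>a$. When $a+b\le0$ we find, for every such $n$, the degree at which the maximal height of the characteristic polynomial occurs. This gives exact formulae for that height and for the number of matrices attaining it. For entries from $\{-1,0,+1\}$ the degree is $\lfloor (n-2)/(\varphi+2)+14/15\rfloor$, where $\varphi$ is the golden ratio, and the height is asymptotic to $5^{1/4}\varphi^{2n+1}/\sqrt{6\pi n}$. When $a+b>0$ we find the height asymptotically, and we find the degree exactly for all but $O(L^{\varepsilon})$ of the orders $n\le L$.
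\end{abstract}

\section{Introduction}
\textbf{Bohemian} matrices take their entries from a finite set fixed in advance, the \emph{population}. Although the entries stay bounded, the coefficients of the characteristic polynomial can be very large. The largest of their absolute values is the \emph{characteristic height} of the matrix. We ask how large this height can be, which coefficient carries it, and how many matrices reach it.

Our family consists of the matrices
\begin{equation}
\mathbf M_n=\begin{bmatrix}
t_1&t_2&t_3&\cdots&t_n\\
1&t_1&t_2&\cdots&t_{n-1}\\
0&1&t_1&\cdots&t_{n-2}\\
\vdots&\ddots&\ddots&\ddots&\vdots\\
0&\cdots&0&1&t_1
\end{bmatrix},\qquad t_i\in\Pop,
\end{equation}
where $\Pop\subset\mathbb Z$ is finite, $a=\min\Pop<b=\max\Pop$, and $n\ge3$. Let $\tau_n$ be their maximal characteristic height, and let $\mu_n$ be the largest degree at which a coefficient $\pm\tau_n$ occurs.

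Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton \cite{source} found that for $\Pop=\{-1,0,+1\}$ there are $2\cdot3^{\mu_n}$ matrices of maximal height, and that $\tau_n\ge2^{n-1}$. The exponent $\mu_n$ was left undetermined. They fitted a floor function to it, but the fit fails at $n=24149$. We prove that for this population
\begin{equation}\label{eq:intro}
\mu_n=\left\lfloor\frac{n-2}{\varphi+2}+\frac{14}{15}\right\rfloor\quad\text{for every } n\ge3,
\qquad
\tau_n=\frac{5^{1/4}\,\varphi^{2n+1}}{\sqrt{6\pi n}}\bigl(1+O(1/n)\bigr),
\end{equation}
where $\varphi=(1+\sqrt5)/2$.

The first formula is the case $h=1$ of our main result, Theorem~\ref{thm:main}. If $a+b\le0$ and $h=-a$, then $\mu_n=\lfloor\xi_n\rfloor$ for every $n\ge3$, where
\begin{equation}\label{eq:xi}
\xi_n=\frac n2-\frac{hn-2}{2\sqrt{h(h+4)}}-\frac1{(h+2)(h+4)}\,.
\end{equation}
This covers all populations symmetric about zero. The difficulty is that $\xi_n$ comes arbitrarily close to integers, and then two neighbouring coefficients are almost equal. We decide between them by an exact identity, which reduces the comparison to the sign of a quadratic polynomial with integer values. For $h=1$ the argument leaves one value of that polynomial undecided, and a congruence modulo $7$ shows that it never occurs.

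In Section~\ref{sec:growth} we find the asymptotic size of $\tau_n$ with no restriction on $a+b$. For $a+b>0$ we also give a formula for $\mu_n$, which we prove outside a very sparse set of orders.

\section{Prior Work}
Write $P_n(z)=\det(z\mathbf I-\mathbf M_n)=\sum_jp_{n,j}z^j$, with $P_0=1$. We use the following recurrence, which comes from expanding along the last column.

\begin{proposition}[{\cite[Section 3]{source}}]\label{prop:rec}
For $n\ge1$, $P_n(z)=zP_{n-1}(z)-\sum_{i=1}^nt_iP_{n-i}(z)$.
\end{proposition}

The results that we sharpen may be collected as follows.

\begin{theorem}[{\cite[Section 4]{source}}]
Let $\Pop=\{-1,0,+1\}$. The choices $t_i=-1$ and $t_i=(-1)^{i-1}$ both give maximal characteristic height, $\tau_n\ge2^{n-1}$, and $2\cdot3^{\mu_n}$ matrices have height $\tau_n$.
\end{theorem}

It was conjectured there that $\tau_n\sim C(1+\varphi)^n$. The later paper \cite{later} bounds $\tau_n$ by means of Fibonacci numbers. The extremal coefficients add up to $F_{2n+1}$, so that $F_{2n+1}/(n+1)\le\tau_n\le F_{2n+1}$. That paper revises the conjecture to the form $\tau_n\sim CF_{2n+1}/\sqrt{n+1}$. Corollary~\ref{cor:asym} proves the revised conjecture and evaluates $C$.

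Both papers also state that a constant or an alternating sequence $(t_i)$ is maximal for any compact real population. In the alternating case their argument maximizes, term by term, a recurrence whose terms can have either sign. Their count, moreover, exhibits maximal matrices without excluding others. We need the cases of equality, so Section~\ref{sec:extremal} gives full proofs for integer populations. The related problem of maximizing the determinant of an upper Hessenberg Bohemian matrix is treated in \cite{fasi,keating}.

The closest results we know on the position of a largest coefficient are those of Tanny and Zuker \cite{tanny} and of Benoumhani, Heim and Neuhauser \cite{bhn}. They locate the modes of $\binom{n-k}{k}$ and $\binom{n+k-1}{2k-1}$, and quadratic irrationals appear there too. In those problems the ratio of neighbouring terms is a rational function of $n$ and $k$, whereas our coefficients are hypergeometric sums. We view such a sum as an extended hypergeometric distribution. Its moment relations are classical \cite{harkness}, as is its representation by independent Bernoulli variables \cite{kou}, an instance of Harper's method \cite{harper}. Section~\ref{sec:growth} follows the standard practice of estimating coefficients by local limit theorems; see \cite{bender}.

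\section{Matrices of Maximal Characteristic Height}\label{sec:extremal}
Extend $t_1,\dots,t_n$ arbitrarily to an infinite sequence in $\Pop$, and put $T(x)=\sum_{i\ge1}t_ix^i$. The next formula is known; compare \cite{janjic} and \cite[Section 5]{source}.

\begin{proposition}\label{prop:gf}
We have $p_{n,j}=[x^{n-j}]\,(1+T(x))^{-j-1}$.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:rec} says that $\sum_nP_n(z)x^n=(1+T(x)-zx)^{-1}$. Take the coefficient of $z^j$.
\end{proof}

\begin{definition}
Call the sequence $(a,a,a,\dots)$ \emph{extremal} if $a+b\le0$, and call $(b,a,b,a,\dots)$ \emph{extremal} if $a+b\ge0$. Put $B(x)=(b-1)x+(b-a)\sum_{i\ge2}x^i$ and
\begin{equation}\label{eq:g}
g(x)=\begin{cases}
\dfrac{1-x}{1-(1-a)x}&\text{if }a+b\le0,\\[3mm]
\dfrac{1+x}{1-B(x)}=\dfrac{1-x^2}{1-bx+(a-1)x^2}&\text{if }a+b>0.
\end{cases}
\end{equation}
Finally, let $c_{n,j}=[x^{n-j}]\,g(x)^{j+1}$.
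\end{definition}

In the first case $a\le-1$, and in the second $b\ge1$. In both, $g$ has positive Taylor coefficients.

\begin{proposition}\label{prop:dom}
Let $n\ge3$, $0\le j<n$ and $m=n-j$. Then $|p_{n,j}|\le c_{n,j}$, with equality if and only if $(t_1,\dots,t_m)$ is the beginning of an extremal sequence.
\end{proposition}
\begin{proof}
Give a variable with subscript $i$ the weight $i$. By Proposition~\ref{prop:gf}, $p_{n,j}$ is a linear combination, with positive coefficients, of all the monomials of weight $m$ in $-t_1,\dots,-t_m$.

First let $a+b\le0$, so that $|t_i|\le -a$. The triangle inequality bounds $|p_{n,j}|$ by its value at $(a,a,\dots)$, which is $c_{n,j}$. Equality holds exactly when all the monomials have the largest possible modulus and the same sign. Comparing $(-t_1)^m$ with $(-t_1)^{m-i}(-t_i)$ shows that this means $t_i=\epsilon^ia$ for $i\le m$, with $\epsilon=\pm1$. The choice $\epsilon=-1$ is available exactly when $b=-a$.

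Now let $a+b>0$. Put $\delta_1=t_1-1$, and $\delta_i=(-1)^{i-1}(t_i-t_{i-1})$ for $i\ge2$. Then $(1+x)(1+T(-x))=1-\sum_i\delta_ix^i$, so
\[
(-1)^mp_{n,j}=[x^m]\,(1+x)^{j+1}\Bigl(1-\sum_i\delta_ix^i\Bigr)^{-j-1}.
\]
The right side is a polynomial in $\delta_1,\dots,\delta_m$ with nonnegative coefficients, and every monomial of weight $m$ or $m-1$ occurs in it. For the extremal sequence, $\sum\delta_ix^i=B(x)$ and the value is $c_{n,j}$. For every sequence, $|\delta_i|\le b-a$ when $i\ge2$.

Suppose that $|\delta_1|\le b-1$. The inequality then follows at once. If equality holds, then $\delta_1=b-1$: this is automatic for $b=1$, and for $b>1$ it follows by comparing $\delta_1^m$ with $\delta_1^{m-1}$. Each $\delta_i$ with $2\le i\le m$ divides a monomial of weight $m$ or $m-1$ that is free of $\delta_1$, namely $\delta_i$ or $\delta_i\delta_{m-i}$. Equality therefore forces $|\delta_i|=b-a$. Hence $t_1=b$, and $t_1,\dots,t_m$ alternate between $b$ and $a$.

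Suppose instead that $|\delta_1|>b-1$. Since the entries are integers, $t_1\le1-b\le a$, and so $t_1=a=1-b$. Then $|t_1|=b-1$ and $|t_i|\le b\le b-a$. The first paragraph gives $|p_{n,j}|\le[x^m](1-B)^{-j-1}$, and therefore
\[
c_{n,j}-|p_{n,j}|\ge\sum_{s\ge1}\binom{j+1}{s}[x^{m-s}](1-B)^{-j-1}.
\]
All coefficients of $(1-B)^{-j-1}$ are positive, except that the coefficient of $x$ may vanish. If $m\ne2$, the term $s=1$ is positive. If $m=2$, then $j\ge1$ and the term $s=2$ is positive. So the inequality is strict.
\end{proof}

\begin{theorem}\label{thm:count}
For $n\ge3$ we have $\tau_n=\max_jc_{n,j}$, and $\mu_n$ is the largest $j$ attaining this maximum. The number of matrices of characteristic height $\tau_n$ is $2(\#\Pop)^{\mu_n}$ if $a+b=0$, and $(\#\Pop)^{\mu_n}$ otherwise.
\end{theorem}
\begin{proof}
We have $c_{n,n-1}=ng'(0)>1=c_{n,n}$, so the leading coefficient plays no part. The first two statements now follow from Proposition~\ref{prop:dom}. A matrix has height $\tau_n$ if and only if $|p_{n,j}|=c_{n,j}=\tau_n$ for some $j$. Such a $j$ is at most $\mu_n$, so $(t_1,\dots,t_{n-\mu_n})$ must begin an extremal sequence. This condition is also sufficient, and it leaves $\mu_n$ entries free.
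\end{proof}

\section{The Degree of the Largest Coefficient}\label{sec:mode}
Throughout this section $a+b\le0$ and $n\ge3$. We write
\[
h=-a\ge1,\qquad r=h+1,\qquad H=h+2 .
\]
To compare $c_{n,k}$ with $c_{n,k-1}$, fix $k$ with $1\le k\le n-1$ and put
\[
l=n-k,\qquad d=l-k,\qquad S=r^2kl\left(\frac{c_{n,k}}{c_{n,k-1}}-1\right).
\]
Our task is to find the sign of $S$.

We have $g=1+hu$ with $u=x/(1-rx)$, and $[x^m]u^i=\binom{m-1}{i-1}r^{m-i}$ for $m\ge1$. Hence
\begin{equation}\label{eq:w}
c_{n,k-1}=[x^{l+1}]g^k=\sum_{i\ge1}w_i,\qquad w_i=\binom ki\binom l{i-1}h^ir^{l+1-i}.
\end{equation}
Let $I$ be a random variable with $\Pr(I=i)=w_i/c_{n,k-1}$. Denote its mean by $\nu$, its variance by $v$, and its third central moment by $\kappa$.

\begin{proposition}\label{prop:S}
We have
\begin{equation}\label{eq:S}
S=d\nu+k+hl(l+1)-hHkl .
\end{equation}
\end{proposition}
\begin{proof}
Since $rxg=x+hu$,
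\[
rc_{n,k}=[x^l]g^k+[x^{l+1}]\,hu\,g^k .
\]
By $\binom{l-1}{i-1}=\frac{l+1-i}{l}\binom l{i-1}$, the first term is $c_{n,k-1}(l+1-\nu)/(rl)$. For the second, the identities $xg'=hu(1+ru)$ and $i\binom ki=k\binom{k-1}{i-1}$ give
\[
(l+1)c_{n,k-1}=k[x^{l+1}]\,hu(1+ru)g^{k-1},\qquad \nu c_{n,k-1}=k[x^{l+1}]\,hu\,g^{k-1}.
\]
As $h(1+ru)+1=rg$, the second term is $c_{n,k-1}(h(l+1)+\nu)/(rk)$. Thus
\[
S=k(l+1-\nu)+l\bigl(h(l+1)+\nu\bigr)-r^2kl,
\]
which is \eqref{eq:S} because $r^2-1=hH$.
\end{proof}

\begin{proposition}\label{prop:moments}
The moments of $I$ satisfy
\begin{align}
v+\nu(\nu+hn-1)&=hk(l+1),\label{eq:m1}\\
\kappa+(2\nu+hn-H)v&=r\nu(\nu-1),\label{eq:m2}
\end{align}
and
\begin{equation}\label{eq:bounds}
1\le\nu\le k,\qquad |\kappa|\le v\le\min(\nu,\,k/4).
\end{equation}
\end{proposition}
\begin{proof}
From $ri(i+1)w_{i+1}=h(k-i)(l+1-i)w_i$ we get, for any function $f$,
\[
r\,\E[I(I-1)f(I-1)]=h\,\E[(k-I)(l+1-I)f(I)].
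\]
Let
\[
q(i)=ri(i-1)-h(k-i)(l+1-i)=i^2+(hn-1)i-hk(l+1).
\]
Taking $f=1$ gives $\E[q(I)]=0$, which is \eqref{eq:m1}. Taking $f(i)=i-\nu$ gives $\E[q(I)(I-\nu)]=r\,\E[I(I-1)]$. This reads $\kappa+(2\nu+hn-1)v=r(\nu^2-\nu+v)$, which is \eqref{eq:m2}.

Clearly $1\le I\le k$. By Leibniz's rule,
\[
\frac1{(k-1)!}\frac{\mathrm d^{k-1}}{\mathrm dx^{k-1}}\bigl[x^k(x-1)^l\bigr]
=(x-1)^{l+1}\sum_i\binom ki\binom l{i-1}\Bigl(\frac x{x-1}\Bigr)^i .
\]
The left side has only real zeros, by Rolle's theorem. Hence $\sum w_iz^i$ has only real zeros, and they are nonpositive. Factoring it shows that $I$ is distributed as a sum of at most $k$ independent Bernoulli variables. If their parameters are $\pi_j$, then
\[
\nu=\sum\pi_j,\qquad v=\sum\pi_j(1-\pi_j),\qquad \kappa=\sum\pi_j(1-\pi_j)(1-2\pi_j),
\]
and \eqref{eq:bounds} follows.
\end{proof}

We now combine these relations. Introduce a real number $\theta$ and two \emph{integers} $U$ and $D$ by
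\begin{equation}
\theta=\nu+hk-d-1,\qquad U=hkl-d^2-l,\qquad D=H(U-k)+d+1 .
\end{equation}
The third identity below is the key step. It will show that, for $d\ge1$, the integer $D$ determines the sign of $S$.

\begin{proposition}\label{prop:key}
We have
\begin{align}
S&=d\theta-rU,\label{eq:k1}\\
S&=rk-v-\theta(\nu+hl),\label{eq:k2}\\
(H^2d-h)S&=-r^2dD-R,\label{eq:k3}
\end{align}
where
\begin{equation}\label{eq:R}
R=(Hd-r)\theta(\theta+1)+hd\theta+2\theta(r\nu-v)+(hv-\kappa).
\end{equation}
\end{proposition}
\begin{proof}
Substitute $\nu=\theta+d+1-hk$, $l=k+d$ and $n=2k+d$. Then \eqref{eq:S} becomes \eqref{eq:k1}, while \eqref{eq:m1} and \eqref{eq:m2} become
\begin{align}
v+\theta(\theta+1)+Hd\theta&=r(U+k),\label{eq:n1}\\
\kappa+(Hd+2\theta-h)v&=r\bigl[hU+d(rd+r-hHk)+2\theta\nu-\theta(\theta+1)\bigr].\label{eq:n2}
\end{align}
For \eqref{eq:n2} we used $(d+1-hk)(d-hk)=hU+d(rd+r-hHk)$.

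Eliminating $U$ between \eqref{eq:k1} and \eqref{eq:n1} gives \eqref{eq:k2}, because $\theta+1+rd=\nu+hl$. Eliminating the term $d\theta$ instead gives
\begin{equation}\label{eq:HS}
HS=rk-r^2U-\theta(\theta+1)-v .
\end{equation}
Next, putting $rU=d\theta-S$ in \eqref{eq:n2} gives
\[
Hdv=hd\theta-hS+rd(rd+r-hHk)-r\theta(\theta+1)+2\theta(r\nu-v)+hv-\kappa .
\]
Multiply \eqref{eq:HS} by $Hd$ and insert this expression. The result is
\[
(H^2d-h)S=d\bigl[rHk-r^2HU-r^2(d+1)+rhHk\bigr]-R ,
\]
and the bracket equals $-r^2D$.
\end{proof}

The number $\xi_n$ of \eqref{eq:xi} is irrational, since $(h+1)^2<h(h+4)<(h+2)^2$ and $hn>2$. It also satisfies $0<\xi_n<n/2$.

\begin{proposition}\label{prop:gap}
Let $d\ge1$. If $k>\xi_n$, then $D\ge0$. If $k<\xi_n$, then $D\le-1$, and $D\le-2$ when $h=1$.
\end{proposition}
\begin{proof}
Since $k=(n-d)/2$, the inequality $k<\xi_n$ is equivalent to
\begin{equation}\label{eq:dineq}
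d-\frac2{H(h+4)}>\frac{hn-2}{\sqrt{h(h+4)}}\,.
\end{equation}
Both sides are positive. Square them and use $4(U-k)=hn^2-(h+4)d^2-4n$. We find that
\[
k<\xi_n\quad\Longleftrightarrow\quad D<\frac1{H(h+4)}-\frac2h\,.
\]
For $h\ge2$ the last quantity lies in $(-1,0)$, and we are done.

For $h=1$ it equals $-2+1/15$, so it remains to show that $D\ne-1$. In this case
\[
(15d-2)^2-45(n-2)^2=-60D-116 .
\]
If $D=-1$, the right side is $-56$. As $45\equiv3$ is not a square modulo $7$, both $15d-2$ and $n-2$ are then divisible by $7$. This would make $56$ divisible by $49$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $a+b\le0$, $h=-a$ and $n\ge3$. Then
\[
\mu_n=\left\lfloor\frac n2-\frac{hn-2}{2\sqrt{h(h+4)}}-\frac1{(h+2)(h+4)}\right\rfloor,
\]
and $c_{n,0}<\dots<c_{n,\mu_n}>\dots>c_{n,n}$. Consequently
\begin{equation}\label{eq:tau}
\tau_n=\sum_{i\ge1}\binom{\mu_n+1}{i}\binom{n-\mu_n-1}{i-1}h^i(h+1)^{n-\mu_n-i}.
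\end{equation}
\end{theorem}
\begin{proof}
We already know that $c_{n,n}<c_{n,n-1}$. For $1\le k\le n-1$ we show that $S<0$ when $k>\xi_n$, and that $S>0$ when $k<\xi_n$. All the assertions then follow from Theorem~\ref{thm:count} and \eqref{eq:w}.

\medskip\noindent\emph{Case 1: $d\le0$.} Here $k\ge n/2>\xi_n$, $k\ge2$ and $l\le k$. By \eqref{eq:S} and $\nu\ge1$,
\[
S\le l(r+hl-hHk)\le rl(1-hk)<0 .
\]

\medskip\noindent\emph{Case 2: $d\ge1$ and $k>\xi_n$.} By Proposition~\ref{prop:gap}, $D\ge0$. If $\theta>0$, then the first term of \eqref{eq:R} is positive, and the others are nonnegative by \eqref{eq:bounds}. So \eqref{eq:k3} gives $S<0$.

If $\theta\le0$, then by \eqref{eq:k1} it is enough to show that $U>0$. Suppose that $d+1\ge Hk$. Then $hk\le d$ and $d+1-hk\ge2k$, so
\[
U=hk^2-k-d(d+1-hk)\le-k(d+1).
\]
This makes $D$ negative, a contradiction. Hence $d+1<Hk$, and $HU=D+Hk-d-1>0$.

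\medskip\noindent\emph{Case 3: $d\ge1$ and $k<\xi_n$.} Proposition~\ref{prop:gap} gives $D\le-\max(1,2/h)$. It follows that $k\le d$. Otherwise $U=(hk-1)l-d^2\ge dk\ge k$, and $D$ would be positive. Thus $\nu\le d$ and $v\le d/4$.

Assume, for a contradiction, that $S\le0$. We claim that
\begin{equation}\label{eq:theta}
0<\theta<2/H .
\end{equation}
The lower bound follows from \eqref{eq:k2}, since $v<rk$. For the upper bound, let $\beta$ be the positive root of $h\beta(\beta+1)=1$, so that $2\beta+1=\sqrt{(h+4)/h}$. By \eqref{eq:dineq} we have $n-2/h<(2\beta+1)d$, that is, $k<\beta d+1/h$. Using $D\le-2/h$ we obtain
\[
U=k+\frac{D-1-d}{H}<\Bigl(\beta-\frac1H\Bigr)d .
\]
The number $\beta'=1/H+2/(rH)$ satisfies
\[
h\beta'(\beta'+1)-1=\frac{h^3+4h^2+3h-4}{r^2H^2}>0,
\]
so $\beta<\beta'$. Now \eqref{eq:k1} gives $d\theta\le rU<2d/H$, which proves \eqref{eq:theta}.

We insert these bounds in \eqref{eq:R}, noting that $hv-\kappa\le rv$. This gives
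\[
\frac Rd\le H\theta(\theta+1)+h\theta+2r\theta+\frac r4\le4+\frac{4r}H+\frac r4 .
\]
For $h=1$ the right side is $43/6$, while $-r^2D\ge8$. For $h=2$ it is $31/4$, while $-r^2D\ge9$. For $h\ge3$ it is less than $8+r/4<r^2\le-r^2D$. In each case \eqref{eq:k3} gives $S>0$, which is the contradiction we wanted.
\end{proof}

\begin{corollary}\label{cor:ternary}
For $\Pop=\{-1,0,+1\}$ and $n\ge3$, the number of matrices $\mathbf M_n$ of maximal characteristic height is exactly
\[
2\cdot3^{\left\lfloor\frac{n-2}{\varphi+2}+\frac{14}{15}\right\rfloor}.
\]
\end{corollary}
\begin{proof}
Use Theorems~\ref{thm:count} and~\ref{thm:main} with $h=1$, together with $\frac12-\frac1{2\sqrt5}=\frac1{\varphi+2}$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{c|ccr|ccr}
\hline
&\multicolumn{3}{c|}{$h=1$}&\multicolumn{3}{c}{$h=2$}\\
$n$&$\xi_n$&$\mu_n$&$\tau_n$&$\xi_n$&$\mu_n$&$\tau_n$\\ \hline
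3&1.210&1&5&0.881&0&18\\
4&1.486&1&12&1.092&1&60\\
5&1.763&1&28&1.304&1&216\\
6&2.039&2&66&1.515&1&756\\
7&2.315&2&168&1.726&1&2592\\
8&2.592&2&416&1.938&1&8748\\
9&2.868&2&1008&2.149&2&31590\\
10&3.144&3&2528&2.360&2&115182\\ \hline
\end{tabular}
\caption{The first cases of Theorem~\ref{thm:main}. The entry $\tau_5=27$ tabulated in \cite{source,later} should read $28$, since the extremal polynomial is $z^5+5z^4+14z^3+25z^2+28z+16$.}
\end{table}

\section{The Growth of the Maximal Height}\label{sec:growth}
We now allow either sign of $a+b$. The function $xg(x)$ increases from $0$ to $\infty$ as $x$ runs from $0$ to the radius of convergence of $g$, which is less than $1$. Let $y$ be the point of this interval where $yg(y)=1$. Put
\begin{equation}
\gamma_i=\Bigl(x\frac{\mathrm d}{\mathrm dx}\Bigr)^i\log\bigl(xg(x)\bigr)\Big|_{x=y},\qquad
\eta_n=\frac{n+1}{\gamma_1}+\frac{\gamma_3}{2\gamma_1\gamma_2}-\frac{\gamma_2}{2\gamma_1^2}-\frac12 .
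\end{equation}
We write $\{\eta\}$ for the fractional part of $\eta$, and $\|\eta\|$ for its distance to the nearest integer. All constants may depend on $a$ and $b$.

We use the following case of the local Edgeworth expansion \cite[Chapter VII, Theorem 13]{petrov}. Let $Y_k$ be the sum of $k$ independent copies of an integer-valued random variable that has maximal span $1$, moments of all orders, and cumulants $\gamma_1,\gamma_2,\dots$ with $\gamma_2>0$. Then, uniformly in the integer $N$,
\begin{equation}\label{eq:edge}
\sqrt{2\pi\gamma_2k}\,\Pr(Y_k=N)=e^{-\omega^2/2}\Bigl(1+\sum_{i=1}^3\frac{Q_i(\omega)}{k^{i/2}}\Bigr)+O(k^{-2}),
\qquad \omega=\frac{N-k\gamma_1}{\sqrt{k\gamma_2}}\,.
\end{equation}
Here $Q_i$ is a polynomial with the parity of $i$, and $Q_1(\omega)=\gamma_3(\omega^3-3\omega)/(6\gamma_2^{3/2})$.

\begin{theorem}\label{thm:asym}
For every finite integer population with at least two elements there are constants $A$ and $K$ such that, with $N=n+1$,
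\begin{equation}\label{eq:asym}
\tau_n=\sqrt{\frac{\gamma_1}{2\pi\gamma_2N}}\;y^{-N}
\left(1+\frac1N\Bigl[A-\frac{\gamma_1^3}{2\gamma_2}\bigl(\{\eta_n\}-\tfrac12\bigr)^2\Bigr]+O(N^{-2})\right),
\end{equation}
and such that $\mu_n=\lfloor\eta_n\rfloor$ whenever $\|\eta_n\|>K/n$.
\end{theorem}
\begin{proof}
The series $xy\,g(xy)$ is the probability generating function of a random variable supported on all the positive integers. This variable has exponentially small tails, and its cumulants are the $\gamma_i$. For the corresponding sums $Y_k$,
\[
c_{n,k-1}=[x^N]\bigl(xg(x)\bigr)^k=y^{-N}\Pr(Y_k=N).
\]
Put $k_0=N/\gamma_1$ and $s=k-k_0$, and note that $\gamma_1>1$. We must maximize
\[
f(k)=\sqrt{2\pi\gamma_2k_0}\,\Pr(Y_k=N)
\]
over $1\le k\le N$. In \eqref{eq:edge} we have $\omega=-\gamma_1s/\sqrt{k\gamma_2}$. For bounded $s$, the parities of the $Q_i$ therefore give
\[
f(k)=1+\frac1{k_0}\Bigl[Q_2(0)-\frac s2+\frac{\gamma_1\gamma_3}{2\gamma_2^2}\,s-\frac{\gamma_1^2}{2\gamma_2}\,s^2\Bigr]+O(N^{-2}).
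\]
Write $k=j+1$ and complete the square. For a suitable constant $A$, and still for bounded $s$,
\begin{equation}\label{eq:parabola}
f(j+1)=1+\frac1N\Bigl[A-\frac{\gamma_1^3}{2\gamma_2}\bigl(j+\tfrac12-\eta_n\bigr)^2\Bigr]+O(N^{-2}).
\end{equation}

We check that $s$ is bounded at any maximizing $k$. There $f(k)\ge1-O(1/N)$, by \eqref{eq:parabola}. If $k\le k_0/2$, Chebyshev's inequality gives $\Pr(Y_k=N)\le4k\gamma_2/N^2$, and so $f(k)=O(N^{-1/2})$. Hence $k>k_0/2$ for large $N$. Now \eqref{eq:edge} gives $f(k)\le\sqrt2\,e^{-\omega^2/2}+O(N^{-1/2})$. So $\omega$ is bounded and $s=O(\sqrt N)$. Since $Q_1(0)=0$, another use of \eqref{eq:edge} gives
\[
f(k)=e^{-\omega^2/2}\bigl(1+O((1+|s|)/N)\bigr).
\]
It follows that $\omega^2=O((1+|s|)/N)$. Thus $s^2=O(1+|s|)$, and $s$ is bounded.

Over the integers, $(j+\frac12-\eta_n)^2$ is least at $j=\lfloor\eta_n\rfloor$, and at every other $j$ it is larger by at least $2\|\eta_n\|$. Both assertions now follow from \eqref{eq:parabola} for large $n$. Enlarging $K$ makes the second one vacuous for the remaining $n$.
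\end{proof}

\begin{corollary}\label{cor:asym}
Let $a+b\le0$, $h=-a$ and $\lambda=\bigl(h+2+\sqrt{h(h+4)}\bigr)/2$. Then
\[
\tau_n=\frac{\bigl(h(h+4)\bigr)^{1/4}}{\sqrt{2\pi(h+2)n}}\;\lambda^{n+1/2}\bigl(1+O(1/n)\bigr).
\]
For $\Pop=\{-1,0,+1\}$ this is the estimate in \eqref{eq:intro}, and
\[
\tau_n\sim\frac{C\,F_{2n+1}}{\sqrt{n+1}},\qquad C=\frac{5^{3/4}}{\sqrt{6\pi}}=0.77015\ldots
\]
\end{corollary}
\begin{proof}
With $r=h+1$, the equation for $y$ is $1-ry=y(1-y)$. Thus $y+1/y=h+2$ and $y=1/\lambda$. Using these relations,
\[
\gamma_1=1-\frac y{1-y}+\frac{ry}{1-ry}=1+\frac1y,\qquad
\gamma_2=\frac{ry}{(1-ry)^2}-\frac y{(1-y)^2}=\frac{h+2}{y(1-y)}\,.
\]
So $\gamma_1/\gamma_2=y\sqrt{h(h+4)}/(h+2)$, and we apply \eqref{eq:asym}. For $h=1$ we have $\lambda=\varphi^2$, and $F_{2n+1}\sim\varphi^{2n+1}/\sqrt5$.
\end{proof}

\begin{corollary}\label{cor:cubic}
Let $a+b>0$. Then $y$ is a root of the irreducible cubic
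\[
\psi(x)=x^3+(a-1)x^2-(b+1)x+1 .
\]
For every $\varepsilon>0$, the formula $\mu_n=\lfloor\eta_n\rfloor$ holds for all but $O_\varepsilon(L^\varepsilon)$ of the orders $n\le L$.
\end{corollary}
\begin{proof}
By \eqref{eq:g}, $1-xg(x)=\psi(x)/(1-bx+(a-1)x^2)$, so $\psi(y)=0$. The cubic is irreducible over $\mathbb Q$ because $\psi(1)=a-b$ and $\psi(-1)=a+b$ are nonzero. Differentiating at $y$, where the denominator equals $y(1-y^2)$, we get
\[
\gamma_1=\frac{b+1-2(a-1)y-3y^2}{1-y^2}\,.
\]
As $1,y,y^2$ are linearly independent over $\mathbb Q$, this is rational only for $(a,b)=(1,2)$.

In that case $y=2\cos(4\pi/9)$, $\gamma_1=3$, $\gamma_2=6.822\ldots$ and $\gamma_3=39.72\ldots$, so $\eta_n=(n+1)/3+0.09\ldots$ stays away from the integers. Theorem~\ref{thm:asym} then leaves only finitely many exceptions.

Otherwise $1/\gamma_1$ is an algebraic irrational. Roth's theorem \cite{roth} gives $c_\varepsilon>0$ with $\|m/\gamma_1\|\ge c_\varepsilon m^{-1-\varepsilon}$ for all integers $m\ge1$. If $n<n'$ are exceptions in $[L,2L]$, then $\|(n'-n)/\gamma_1\|\le2K/L$, and so $n'-n\ge(c_\varepsilon L/(2K))^{1/(1+\varepsilon)}$. The interval therefore contains $O_\varepsilon(L^\varepsilon)$ exceptions. Summing over dyadic intervals completes the proof.
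\end{proof}

\begin{remark}
For $\Pop=\{0,1\}$ the growth rate is $1/y=1+2\cos(2\pi/7)=2.2469\ldots$, compared with $\varphi^2=2.6180\ldots$ for $\{-1,0,+1\}$.
\end{remark}

\section{A Connection with Sturmian Words}
Let $\Pop=\{-1,0,+1\}$ again. By Theorem~\ref{thm:main}, the differences $\mu_{n+1}-\mu_n$ for $n\ge3$ form a Sturmian word of slope $1/(\varphi+2)$. The value $\mu_n=1$ is taken at $n=3,4,5$. Each later value is taken on the integers in an interval of length $\varphi+2=3.618\ldots$, and hence three or four times. This proves the pattern that was observed in \cite{source} up to order $50000$.

We can also explain the near miss recorded there. The fitted formula was
\[
\left\lfloor\frac{n+327}{\varphi+2}\right\rfloor-90=\lfloor\xi_n+\rho\rfloor,\qquad
\rho=\frac{329}{\varphi+2}-90-\frac{14}{15}\approx3.02\times10^{-5}.
\]
Its slope is correct, and its intercept is too large by $\rho$. It therefore fails exactly when $\{\xi_n\}\ge1-\rho$. By equidistribution these orders have density $\rho$, or about one in $33000$. The failure found in \cite{source} is one of them, since $\xi_{24149}=6674.999988\ldots$

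\section{Concluding Remarks}
For integer populations with $a+b\le0$, Theorems~\ref{thm:count} and~\ref{thm:main} give the maximal characteristic height, the degree at which it occurs, and the number of matrices attaining it, in every order $n\ge3$. Theorem~\ref{thm:asym} gives the asymptotic size of the height for either sign of $a+b$.

For $a+b>0$ we have not determined $\mu_n$ in every order. The argument of Section~\ref{sec:mode} relies on the slope of $\xi_n$ being a quadratic irrational, so that the distance from $k$ to $\xi_n$ is measured by the integer $D$. When $a+b>0$ and $\Pop\ne\{1,2\}$ the slope is a cubic irrational, and we do not know whether the exceptional set in Corollary~\ref{cor:cubic} is finite. The population $\{0,1\}$ is the natural first case to try.

\end{document}
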